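# The Price of Boosting the Logical Expressiveness of GNNs over Multi-Relational and Temporal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to make a Graph Neural Network (GNN) more expressive is to run it on a transformed graph. Chen and Wang showed that one transformation of linear size lets R²-GNN capture the two-variable counting logic $\mathcal{FOC}_2$ on multi-relational graphs. We ask how large a transformation must be to go further.

For every existential positive node classifier, we bound the optimal size exponent from both sides by the same min-max expression over tree decompositions. The lower bound evaluates it on linear codes, and the upper bound on arbitrary random variables. The lower bound is unconditional. It allows any equivariant preprocessing of the graph structure, followed by any number of message passing layers and learned lifting or rewiring steps. The upper bound needs one polynomial-time transformation and one fixed network.

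The bounds coincide whenever the exponent is below 2, for chordal patterns, and for almost all patterns. This classifies the existential positive classifiers that can be captured at subquadratic size. In particular, no transformation with exponent below $3/2$ captures more of them than that of Chen and Wang. The results extend to temporal graphs and to relational query plans with difference and aggregation.

## 1 Introduction

Graph Neural Networks compute a feature for each node by repeatedly aggregating the features of its neighbours. A layer touches each edge once, which makes GNNs usable on large knowledge graphs. The same design limits what they can express. They separate no more graphs than colour refinement (Xu et al., 2019; Morris et al., 2019), so they cannot even recognise that a node lies on a triangle.

Logic describes this expressiveness at the level of node classifiers. Barceló et al. (2020) proved that GNNs with a global readout capture $\mathcal{FOC}_2$ on graphs with one edge type. Chen and Wang (2023) found that the corresponding architecture for several relations, R²-GNN, does not. Their remedy is a *graph transformation* $F$ that adds two nodes for each related pair. It has linear size, and R²-GNN $\circ F$ captures all of $\mathcal{FOC}_2$.

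Many stronger architectures, including higher-order, subgraph and cellular networks, can also be simulated by message passing on a transformed graph (Jogl et al., 2023). Their transformations can be much larger than the input. Known limitations of a particular architecture do not show that this growth is necessary, since another transformation might do the same job cheaply. Two questions remain. (1) Given a classifier, how small can a transformation be if a GNN is to capture the classifier through it? (2) Can this size be reduced by learning the transformation from intermediate features?

We study these questions for existential positive classifiers. These are the classifiers defined by non-recursive sets of Horn rules. Equivalently, they are the first-order classifiers preserved under homomorphisms (Rossman, 2008). The *price* of a classifier $\varphi$ is the infimum of the $\alpha$ such that graphs of size $O(m^\alpha)$ suffice on inputs of size $m$. Our main result is

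$$\operatorname{linw}(\varphi)\ \le\ \operatorname{price}(\varphi)\ \le\ \operatorname{entw}(\varphi),$$

where the *linear width* and the *entropic width* differ only in whether a supremum ranges over linear codes or over all random variables. In detail:

- We prove the lower bound without complexity assumptions, for arbitrary equivariant structural preprocessing followed by learned transformations. Depth, precision and the functions in the network are unrestricted.
- We attain the upper bound with a transformation that is not learned and a fixed network with Boolean features.
- We determine the price exactly whenever it is below 2, and for several other families. In all these cases the answer to question (2) is negative.

We do not know whether the two widths agree for every classifier.

## 2 Preliminaries

### 2.1 Multi-relational Graphs

A *multi-relational graph* $G$ has a finite set of nodes, unary facts over a finite set $P_1$ of *types*, and triples $(a,p,b)$ over a finite set $P_2$ of *relations*. Each relation comes with its inverse. Input graphs have no loops, since a loop can be recorded as a type.

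The *skeleton* $S(G)$ is the simple undirected graph that joins two nodes when some relation holds between them. It keeps the node types and forgets which relations hold. The input size $m$ is the number of nodes and edges of the skeleton.

### 2.2 Graph Neural Networks

An *R²-GNN layer* updates the feature $\mathbf x_u$ of each node $u$ to

$$C\Big(\mathbf x_u,\ \big(A_p(\{\!\!\{\mathbf x_{u'} : (u,p,u')\in G\}\!\!\})\big)_{p},\ R(\{\!\!\{\mathbf x_{u'} : u'\in G\}\!\!\})\Big).$$

The combination, aggregation and readout functions $C,A_p,R$ are arbitrary. Initial features encode the types, and a node is classified by a function of its last feature. A *0/1-GNN* uses sums, integer affine maps and the activation $\min(1,\max(0,\cdot))$. A model *captures* a classifier if the two agree on every node of every graph.

### 2.3 Logic Formulas

$\mathcal{FOC}_k$ is first-order logic with $k$ variables and counting quantifiers $\exists^{\ge c}$. A classifier $\varphi(x)$ is *existential positive* if it is built from atoms by $\wedge$, $\vee$ and $\exists$. We consider only satisfiable ones.

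A *pattern* is a multi-relational graph $Q$ with a root. It accepts $(G,a)$ if some homomorphism $Q\to G$ sends the root to $a$. Every existential positive classifier is equivalent to a finite disjunction of patterns with two properties (Chandra and Merlin, 1977; Sagiv and Yannakakis, 1980):

- Every root-preserving endomorphism of a pattern is an automorphism.
- There is no root-preserving homomorphism between two different patterns.

These patterns are unique up to isomorphism, and we call them *the patterns of $\varphi$*. Graph-theoretic terms applied to a pattern refer to its skeleton.

### 2.4 Width Measures

Let $Q$ have node set $W$. A *tree decomposition* of $Q$ is a tree of *bags* $B\subseteq W$ in which every edge lies in a bag and the bags containing any given node form a nonempty subtree. For a nonzero monotone submodular function $h$ on subsets of $W$ with $h(\emptyset)=0$, put

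$$\operatorname{width}(Q,h)=\frac{\min_T\max_{B\in T}h(B)}{\max_e h(e)} .$$

Here $T$ ranges over tree decompositions, and $e$ over the edges and single nodes of $Q$.

**Definition 1.** The following widths are suprema of $\operatorname{width}(Q,h)$.

- The *linear width* $\operatorname{linw}(Q)$ uses $h(B)=\dim\Gamma_B$. Here $\Gamma$ is a *linear code*, that is, a subspace of $\prod_{v\in W}\mathbb F^{d_v}$ for a finite field $\mathbb F$, and $\Gamma_B$ is its projection to $B$.
- The *entropic width* $\operatorname{entw}(Q)$ uses the entropy $h(B)$ of $(X_v)_{v\in B}$, for finite random variables $X_v$.
- The *submodular width* $\operatorname{subw}(Q)$ uses all $h$.

The width of a classifier is the maximum width of its patterns.

A uniformly random codeword has entropies proportional to the dimensions. Hence $1\le\operatorname{linw}\le\operatorname{entw}\le\operatorname{subw}$.

## 3 Related Work

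The Weisfeiler–Leman dimension needed for a pattern is governed by treewidth (Roberson, 2022; Neuen, 2024). These results use the graphs of Cai, Fürer and Immerman (1992), whose connection to pursuit games appears in Dawar and Richerby (2007). Rossman (2025) applies such graphs to cores, as we do. Supports turn symmetry into size bounds for circuits (Anderson and Dawar, 2017), including circuits for homomorphism polynomials (Dawar et al., 2025; Dwivedi et al., 2026). Those circuits depend only on the number of nodes. Our transformations adapt to the particular graph and to computed features, and their size is measured against the number of edges.

Submodular width is due to Marx (2013), and its entropic version to Abo Khamis, Ngo and Suciu (2017). Fan, Koutris and Zhao (2024) showed that entropic width governs the size of circuits over certain semirings. Our upper bound is an equivariant version of the covering idea in the latter two papers. Semiring lower bounds do not apply to networks, which can subtract and apply arbitrary functions. Chen and Schneider (2024) determine the optimal intermediate size of query plans without difference or aggregation. Hard databases built from groups and vector spaces appear in Gogacz and Toruńczyk (2017).

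Fan, Koutris and Zhao (2023) derive conditional running-time lower bounds from clique embeddings. Bringmann and Gorbachev (2024) classify the patterns that can be listed in subquadratic time, under fine-grained hypotheses. The current version of their paper notes that many of the hypotheses it refers to have since been refuted. We use only its unconditional combinatorial results.

## 4 Logical expressiveness of R²-GNN under a size budget

We first say what counts as a transformation. An arbitrary function of the input could write the answer on each node. We therefore let the arbitrary part see the skeleton, and leave the relations to the network.

**Definition 2.** A *structural transformation* $\Phi$ assigns to each skeleton $S$ a finite multi-relational graph $U(S)$ over the types of $S$ and auxiliary predicates, called its *scaffold*. The scaffold contains the nodes of $S$ with their types, and nodes $ab$ and $ba$ for each edge $\{a,b\}$. It may contain any further nodes.

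The assignment is *equivariant*: each isomorphism $\pi:S\to S'$ induces an isomorphism $U(S)\to U(S')$ with $a\mapsto\pi a$ and $ab\mapsto(\pi a)(\pi b)$, compatibly with composition.

The graph $\Phi(G)$ is $U(S(G))$ together with a triple $(ab,p,ba)$ for each triple $(a,p,b)$ of $G$.

The transformation $F$ of Chen and Wang is structural. So are tuple, clique and cycle lifts, virtual nodes, and equivariant rewiring or pooling computed from the skeleton. We do not even require $\Phi$ to be computable.

Next we allow transformations that read relations and learned features.

**Definition 3.** A *pipeline* starts from $\Phi(G)$, for a structural transformation $\Phi$, and applies a finite sequence of steps. The sequence may depend on $S(G)$. There are three kinds of step.

- A *layer* is an R²-GNN layer on the current graph.
- An *expansion* selects the $j$-tuples of current nodes that satisfy an arbitrary condition on their features and on the equalities and relations among them. It adds one node for each distinct nonempty prefix of a selected tuple, including the whole tuple. The feature of a new node is its length. Fresh relations, indexed by position, link it to its entries and its prefixes.
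- A *pruning* deletes chosen relations, and deletes the non-input nodes whose features lie in a chosen set.

The input nodes are then classified by their features. The *cost* on $G$ is the largest number of nodes and triples in any of the graphs produced.

Only the output of an expansion is charged, so searching for the tuples is free.

We assume that $P_2$ contains a *spare* relation, which $\varphi$ mentions in neither direction. Without one, the skeleton alone could determine the answer. The *price* of $\varphi$ is the infimum of the $\alpha$ for which some pipeline of cost $O(m^\alpha)$ captures $\varphi$.

**Theorem 4.** *If a pipeline of cost $O(m^\alpha)$ captures an existential positive classifier $\varphi$, then $\alpha\ge\operatorname{linw}(\varphi)$.*

The proof is in Appendix B and has three parts.

First, we build a skeleton from a linear code and replace each node by a constant number of twins. A commutator argument shows that a node in any scaffold of polynomial size depends on only $O(\log m)$ twin classes.

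Second, the code acts on the input by translations. If a node depends on twin classes lying over a set $B$ of pattern nodes, then it has about $|\Gamma_B|$ translates. A cheap pipeline can therefore combine information only over sets $B$ of small dimension.

Third, we hide a parity error from all such sets. This requires a way to keep moving the error as $B$ changes, which does not follow directly from the absence of a good tree decomposition. We obtain it by enlarging the code to all vectors that satisfy its edge constraints. The enlargement does not change the input size, and we prove that the enlarged code satisfies an exact duality in the style of Seymour and Thomas (1993).

Pipelines also simulate query plans, which gives a consequence outside graph learning.

**Corollary 4.1.** *Consider a plan built from selection, projection, multiway join, union, difference, and group-by aggregates stored as row annotations. If it evaluates $\varphi$ with all intermediate tables of size $O(m^\alpha)$, then $\alpha\ge\operatorname{linw}(\varphi)$.*

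## 5 R²-GNN captures existential positive classifiers over small transformed graphs

The upper bound needs no expansions, no prunings and no readout.

**Theorem 5.** *For every existential positive classifier $\varphi$, there are a polynomial-time structural transformation $\Phi$ of size $O(m^{\operatorname{entw}(\varphi)}\log m)$ and a 0/1-GNN $\mathcal A$ such that $\mathcal A\circ\Phi$ captures $\varphi$.*

The transformation lists the possible matches of each pattern in the skeleton and creates nodes for the partial matches that occur most often. An entropy argument shows that these nodes support a tree decomposition for at least half of the matches. It then repeats on the remainder. The polynomial running time may exceed the size bound, but it is spent only once per skeleton.

Theorems 4 and 5 give the inequality in the introduction. In many cases they give the price exactly.

**Theorem 6.** *The linear, entropic and submodular widths of a pattern $Q$ are equal in each of the following cases.*

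1. *$\operatorname{linw}(Q)<2$. The common value is then $2-1/j$ for a positive integer $j$.*
2. *$Q$ is chordal with clique number $\omega\ge2$. The common value is $\omega/2$.*
3. *The skeleton of $Q$ is a uniformly random graph on $k$ nodes, with probability tending to 1 as $k\to\infty$. The common value is $(\operatorname{tw}(Q)+1)/2$.*

*In particular, every existential positive classifier satisfies*

$$\min\{\operatorname{price}(\varphi),2\}=\min\{\operatorname{subw}(\varphi),2\}.$$

Bringmann and Gorbachev give an explicit formula for $j$. Some resulting prices are as follows.

| Pattern of $\varphi$ | Price |
|---|---|
| forest | $1$ |
| cycle of length $k$ | $2-1/\lceil k/2\rceil$ |
| $K_{2,t}$ | $2-1/t$ |
| clique on $k\ge2$ nodes | $k/2$ |

We can now locate the transformation $F$ among all transformations.

**Corollary 6.1.** *For an existential positive classifier $\varphi$, the following are equivalent: (a) its price is below $3/2$; (b) its patterns are forests; (c) it is expressible in $\mathcal{FOC}_2$; (d) R²-GNN $\circ F$ captures it.*

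Two variables thus cost linear size. The next corollary shows that three already cost cubic size.

**Corollary 6.2.** *For $k\ge3$, the supremum of the prices of $\mathcal{FOC}_k$ classifiers, over all finite predicate sets, is exactly $k$.*

## 6 Temporal Graphs

A temporal graph is a sequence of snapshots on one node set. Following Chen and Wang, we collapse it into a static graph with a predicate $p^t$ for each predicate $p$ and time $t$. The skeleton then records which pairs ever interact. Any relation $p^t$ that the classifier does not mention can serve as the spare relation.

Theorems 4 to 6 apply unchanged, with pipelines free to consult all snapshots in any order. For example, consider the classifier for a time-respecting cycle,

$$\varphi_k(x)=\exists y_1\dots\exists y_{k-1}\ \big(p^1(x,y_1)\wedge p^2(y_1,y_2)\wedge\dots\wedge p^k(y_{k-1},x)\big).$$

Its atoms use different relations, so its only pattern is the $k$-cycle itself.

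**Corollary 6.3.** *For $k\ge3$ and more than $k$ snapshots, the price of $\varphi_k$ is $2-1/\lceil k/2\rceil$.*

## 7 Conclusion

The size needed to boost a GNN to an existential positive classifier has an exponent between its linear and entropic widths. Below exponent 2 the bounds meet, and a transformation computed once from the skeleton is as good as any learned one.

The exact price for the remaining patterns is open. The lower bound also relies on equivariance, so it does not cover node identifiers or random sampling. Nor does it cover pooling by learned equivalence relations, other than the grouping in Definition 3.

# Appendix

## A Preliminaries for Proofs

Throughout, $Q$ is a pattern with node set $W$ and skeleton edge set $E$, and $k=|W|$. Two subsets of $W$ *touch* if they intersect or are joined by an edge.

The first lemma will limit what a scaffold node can depend on. A group is *perfect* if it is generated by its commutators. Alternating groups on at least five points are perfect.

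**Lemma 7.** *Let a direct product of finite perfect groups act on a set of at most $M$ points. Then every point is moved by at most $2\log_2M$ of the factors.*

*Proof.* Let $T_1,\dots,T_n$ be the factors that move a point $u$, and let $\Lambda$ be the stabiliser of $u$ in their product. Let $L_i\le T_i$ consist of the $i$-th coordinates of the elements of $\Lambda$ that are trivial in all coordinates before $i$. Define $R_i$ in the same way using the coordinates after $i$. Then $|\Lambda|=\prod_i|L_i|=\prod_i|R_i|$.

Suppose $L_i=R_i=T_i$. The commutator of an element trivial before $i$ with an element trivial after $i$ is trivial outside $i$. Hence $\Lambda$ contains every commutator of $T_i$, and so contains $T_i$. This contradicts the fact that $T_i$ moves $u$.

Thus at least $n/2$ of the $L_i$, or at least $n/2$ of the $R_i$, are proper subgroups. The orbit of $u$ therefore has at least $2^{n/2}$ points. ∎

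Call a linear code $\Gamma$ *closed* if it contains every vector $x$ such that $x_e\in\Gamma_e$ for all edges and single nodes $e$. Adding all such vectors to a code produces a closed code. This preserves each $\Gamma_e$ and does not decrease any $\dim\Gamma_B$. So closed codes suffice in the definition of $\operatorname{linw}$.

The next lemma is the duality theorem. The maximality argument follows Amini et al. (2009) and Mazoit (2013). Closedness supplies the uncrossing inequality that it needs.

**Lemma 8.** *Let $\Gamma$ be a nonzero closed code, $h(B)=\dim\Gamma_B$, and $w=\min_T\max_{B\in T}h(B)$. Call $B$ light if $h(B)<w$. One can choose, for every light $B$, a connected component $K(B)$ of $Q-B$ such that $K(B')\subseteq K(B)$ whenever $B\subseteq B'$ are light.*

*Proof.* Let $d=\dim\Gamma$, and let $g(C)$ be the dimension of the space of codewords that vanish outside $C$. Then $h(B)=d-g(W\setminus B)$. The function $g$ is monotone, and

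$$g(C)+g(C')\le g(C\cup C')+g(C\cap C'). \tag{1}$$

Moreover,

$$g(C\cup C')=g(C)+g(C')\quad\text{if $C$ and $C'$ do not touch.} \tag{2}$$

To see (2), take a codeword that vanishes outside $C\cup C'$ and set its coordinates in $C'$ to zero. On each edge and node, the result agrees with the original codeword or with zero. By closedness it is a codeword.

Write $C^\circ$ for the largest subset of $W$ that does not touch $C$. Let $\mathcal F$ be a family of subsets of $W$ that contains $\emptyset$ and is closed under taking subsets. Inductively, call $C$ *resolved* over $\mathcal F$ if one of the following holds:

- $C\in\mathcal F$.
- $C$ has resolved, pairwise non-touching subsets $C_1,\dots,C_p$ with $p\ge0$, its *children*, such that its *bag* $W\setminus(C^\circ\cup C_1\cup\dots\cup C_p)$ is light.

The bag of $C$ contains the outside neighbours of $C$ and those of each child. By induction, if $C$ is resolved over $\{\emptyset\}$, then $Q-C^\circ$ has a tree decomposition with light bags whose root bag contains the outside neighbours of $C$. By the definition of $w$, the set $W$ is therefore not resolved over $\{\emptyset\}$.

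Fix a maximal family $\mathcal F$ over which $W$ is not resolved, and call the sets outside it *large*. Supersets of large sets are large. For light $B$, some component of $Q-B$ is large, since otherwise these components would resolve $W$. We will show that any two large sets touch. The large component is then unique, and we call it $K(B)$. If $B\subseteq B'$, the component of $Q-B$ containing $K(B')$ is large, which gives the required inclusion.

Suppose that large sets $X$ and $Y$ do not touch. We may take both to be minimal large sets. They are nonempty.

**Step 1: $X^\circ$ and $Y^\circ$ are resolved over $\mathcal F$.** The family $\mathcal F\cup\{X\}$ is closed under subsets, so $W$ is resolved over it. The derivation has a branch from $W$ down to a leaf $X$. Every sibling of a set on this branch is disjoint from $X$, and hence is resolved over $\mathcal F$.

We show that $C^\circ$ is resolved over $\mathcal F$ for each $C$ on the branch. This holds for $W^\circ=\emptyset$. Suppose it holds for $C$, whose children are $C_1,\dots,C_p$ with $C_1$ on the branch. Give $C_1^\circ$ the children $C^\circ,C_2,\dots,C_p$. Since $C_1\subseteq C_1^{\circ\circ}$, the resulting bag is contained in the bag of $C$ and is light. This proves the claim for $X^\circ$, and the case of $Y^\circ$ is symmetric.

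From now on, "resolved" refers to $\mathcal F$. Choose non-touching sets $Z\supseteq X$ and $Z'\supseteq Y$ that maximise $g(Z)+g(Z')$.

**Step 2: $Z$ and $Z'$ are resolved.** We show by induction on the derivation that $C\cap Z'$ is resolved whenever $C\subseteq X^\circ$ is. This is clear if $C\in\mathcal F$. Otherwise let $D$ be the union of the children $C_i$ of $C$, and give $C\cap Z'$ the children $C_i\cap Z'$.

The sets $C^\circ\cap Z\supseteq X$ and $D\cup Z'\supseteq Y$ do not touch. By maximality,

$$g(C^\circ\cap Z)+g(D\cup Z')\le g(Z)+g(Z').$$

Apply (1) to the pairs $(C^\circ,Z)$ and $(D,Z')$ and combine the three inequalities. This gives

$$g(C^\circ\cup Z)+g(D\cap Z')\ge g(C^\circ)+g(D).$$

We have $(C\cap Z')^\circ\supseteq C^\circ\cup Z$. By (2), the new bag therefore has $h$-value at most

$$d-g(C^\circ\cup Z)-g(D\cap Z')\ \le\ d-g(C^\circ)-g(D).$$

The right side is the $h$-value of the bag of $C$, so the new bag is light. Taking $C=X^\circ$ shows that $Z'$ is resolved. The case of $Z$ is symmetric.

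**Step 3: $W$ is resolved.** The set $X^\circ$ contains $Y$, so it is not in $\mathcal F$. It thus has a light bag, and this bag contains $W\setminus(X^{\circ\circ}\cup X^\circ)$. The pair $(X^{\circ\circ},X^\circ)$ was a candidate for $(Z,Z')$. By (2) and maximality, $W\setminus(Z\cup Z')$ is light. The children $Z,Z'$ now resolve $W$, a contradiction. ∎

## B Proof of Theorem 4

**Theorem 4.** *If a pipeline of cost $O(m^\alpha)$ captures an existential positive classifier $\varphi$, then $\alpha\ge\operatorname{linw}(\varphi)$.*

*Proof.* Let $Q$ be a pattern of $\varphi$ with root $v_0$. Let $\Gamma$ be a nonzero closed code over a field with $q$ elements. Take $h$, $w$ and $K$ from Lemma 8, and put $r=\max_e h(e)$. We show that on arbitrarily large inputs the cost is

$$\Omega\big(m^{w/r}/\log^k m\big).$$

This proves the theorem. Every pipeline has cost at least $m$, so we may assume $w>r$.

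**The inputs.** Let $\Gamma^\ell$ be the $\ell$-th direct power of $\Gamma$, so that $|\Gamma^\ell_B|=q^{\ell h(B)}$. Let $I_v$ be the space of vectors of even weight in $\mathbb F_2^E$ that are supported on the edges at $v$. For $b\in\mathbb F_2^E$, define $G_b$ as follows.

- The nodes are the tuples $(v,x,f,i)$ with $v\in W$, $x\in\Gamma^\ell_v$, $f\in I_v$ and $i\in\{1,\dots,6\}$. Such a node has the types of $v$.
- The nodes $(u,x,f,i)$ and $(v,y,f',i')$ are joined by the spare relation when $uv\in E$ and $(x,y)\in\Gamma^\ell_{uv}$.
- If in addition $f(uv)+f'(uv)=b(uv)$, they carry all the relations that $u$ and $v$ carry in $Q$.

All the $G_b$ have the same skeleton $S$, of size $m=\Theta(q^{\ell r})$. We write $G_e$ when $b$ is the indicator vector $\mathbf 1_e$ of an edge $e$.

Let $a=(v_0,0,0,1)$. The map $v\mapsto(v,0,0,1)$ shows that $\varphi$ accepts $(G_0,a)$.

On the other hand, $\varphi$ rejects $(G_e,a)$ for every $e$. Suppose that a pattern of $\varphi$ maps to it. Composing with the projection to the first coordinate gives a root-preserving homomorphism to $Q$. By Section 2.3, the pattern is $Q$ and the composite is an automorphism. After undoing this automorphism, we have a homomorphism of the form $v\mapsto(v,x_v,f_v,i_v)$. Its edge conditions say that $\sum_vf_v=\mathbf 1_e$. The left side has even weight, which is a contradiction.

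**Symmetries.** We use three kinds of automorphisms of $S$.

- The *fibre* $(v,x)$ is the set of nodes with these first two coordinates. The product $P$ of the alternating groups on all fibres acts on $S$. Its factors are perfect.
- A *translation* by $\gamma\in\Gamma^\ell$ sends $(v,x,f,i)$ to $(v,x+\gamma_v,f,i)$. It is an automorphism of every $G_b$.
- A *flip* $\eta\in\prod_vI_v$ sends $(v,x,f,i)$ to $(v,x,f+\eta_v,i)$. It maps $G_b$ onto $G_{b+\sum_v\eta_v}$. On each fibre it acts as six copies of one permutation, so it belongs to $P$.

We name the nodes that the pipeline can create by *terms*. A term is a node of $U(S)$, or a tuple of terms tagged with a step number. By Definition 2, $\operatorname{Aut}(S)$ acts on terms.

Let $\Sigma_t(G)$ be the graph with features after $t$ steps on input $G$. Each step commutes with isomorphisms. Hence every $\pi\in\operatorname{Aut}(S)$ maps $\Sigma_t(G_b)$ onto $\Sigma_t(\pi G_b)$.

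The *support* of a scaffold node is the set of fibres whose alternating group moves it. For a term $u$, let $\sigma(u)\subseteq W$ be the set of $v$ such that some scaffold node occurring in $u$ has a fibre $(v,x)$ in its support. Flips preserve supports and translations translate them, so both preserve $\sigma$. A flip that vanishes on $\sigma(u)$ fixes $u$, because it is a product of elements of factors that fix $u$.

**Cheap pipelines use only light sets.** Let $M$ be the largest cost on $G_0$ and the graphs $G_e$, and put $\rho=2\log_2M$. By Lemma 7, every support has at most $\rho$ elements. Suppose for a contradiction that

$$M\rho^k<q^{\ell w}. \tag{3}$$

*Claim 1. In each $\Sigma_t(G_0)$ and $\Sigma_t(G_e)$, the set $\sigma(u)$ is light for every node $u$, and $\sigma(u)\cup\sigma(u')$ is light for every triple $(u,p,u')$.*

Let $B$ be the set in question. For each $v\in B$, choose a scaffold node $u_v$ occurring in the node or triple, and a fibre $(v,x_v)$ in its support. A translation $\gamma$ that fixes the node or triple fixes every $u_v$. So $(v,x_v+\gamma_v)$ is also in the support of $u_v$. This leaves at most $\rho^k$ values for $\gamma_B$.

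The orbit under translations therefore has at least $q^{\ell h(B)}/\rho^k$ elements. The whole orbit is present in the graph, so it has at most $M$ elements. By (3), $h(B)<w$. This proves Claim 1.

**Hiding the parity error.** For a light set $B$, call an edge *$B$-hidden* if it has an endpoint in $K(B)$. A $B$-hidden edge is $B_0$-hidden for every $B_0\subseteq B$.

Such an edge exists. Otherwise $K(B)=K(\emptyset)=\{v\}$ for an isolated node $v$. Since $r<w$, the set $\{v\}$ is light, and $K(\{v\})\subseteq K(\emptyset)\setminus\{v\}$ would be empty.

Write $\Sigma_t(G)|_B$ for the subgraph, with features, induced on the terms $u$ with $\sigma(u)\subseteq B$.

*Claim 2. If $B$ is light and $e$ is $B$-hidden, then $\Sigma_t(G_e)|_B=\Sigma_t(G_0)|_B$ for all $t$.*

We use induction on $t$. The graphs $\Phi(G_e)$ and $\Phi(G_0)$ have the same scaffold. They differ only in triples between edge nodes lying over $e$. For those nodes, $\sigma$ contains both endpoints of $e$, and one endpoint is outside $B$. This proves the case $t=0$.

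Assume the claim for $t$. We first derive the following statement.

> $(*)$ Let $B_0\subseteq B'$ be light and let $e$ be $B_0$-hidden. Some flip fixes every term $u$ with $\sigma(u)\subseteq B_0$ and maps $\Sigma_t(G_e)|_{B'}$ onto $\Sigma_t(G_0)|_{B'}$.

Choose a $B'$-hidden edge $e'$. Both $e$ and $e'$ have an endpoint in the connected set $K(B_0)$. Join these endpoints by a path $z_0,\dots,z_n$ inside $K(B_0)$. Put $e_0=e$, $e_j=z_{j-1}z_j$ for $1\le j\le n$, and $e_{n+1}=e'$. Define a flip by $\eta_{z_j}=\mathbf 1_{e_j}+\mathbf 1_{e_{j+1}}$, and $\eta_v=0$ elsewhere.

This flip vanishes on $B_0$ and maps $G_e$ to $G_{e'}$. It therefore maps $\Sigma_t(G_e)|_{B'}$ onto $\Sigma_t(G_{e'})|_{B'}$, which equals $\Sigma_t(G_0)|_{B'}$ by the induction hypothesis. This proves $(*)$.

Now let $e$ be $B$-hidden and consider step $t+1$.

*Layer.* Let $u$ be a node with $B_0=\sigma(u)\subseteq B$. Its old feature is the same in both runs. Partition its $p$-neighbours $u'$ according to the set $B'=B_0\cup\sigma(u')$. By Claim 1, only light sets occur in either run. For each of them, $(*)$ gives a feature-preserving bijection between the corresponding parts in the two runs. So the multisets of neighbour features agree.

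Partitioning all nodes by $\sigma$ and applying $(*)$ with $B_0=\emptyset$ shows in the same way that the readouts agree. Hence the new features of $u$ agree.

*Expansion.* Let $u$ be a possible new term with $B_0=\sigma(u)\subseteq B$. It is created exactly when it is a prefix of a selected tuple. A selected tuple becomes a node, so its set $B'\supseteq B_0$ is light by Claim 1. For each light $B'\supseteq B_0$, the flip from $(*)$ fixes the entries of $u$ and preserves features, equalities and relations. Thus $u$ has a selected extension within $B'$ in one run exactly when it has one in the other. The features and links of new nodes are determined by their terms.

*Pruning.* Deletion depends only on features and relation names, which agree.

This proves Claim 2.

The set $\sigma(a)=\{v_0\}$ is light. Choose a $\{v_0\}$-hidden edge $e$. By Claim 2, the pipeline gives the same answer on $(G_0,a)$ and $(G_e,a)$, although $\varphi$ separates them. So (3) fails, and $M(2\log_2M)^k\ge q^{\ell w}$. Since $m=\Theta(q^{\ell r})$, the stated bound follows. ∎

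*Proof of Corollary 4.1.* Start from $F(G)$ and represent each row of a table by a node linked to its entries. Features record the table that a row belongs to and its annotation. The input tables are obtained by expansions.

For each operation, an expansion selects the tuples consisting of the entries of an output row followed by the input rows that produce it. The appropriate prefixes represent the output rows without duplicates. For a difference, form the union and then use layers to mark the rows that arise only from the first operand. Aggregates are computed by layers along the links. Tables without columns are stored through the readout.

A join selects as many tuples as it has output rows. Every other operation selects at most as many as it has input rows. The resulting pipeline has cost $O(m+m^\alpha)$, where $\alpha\ge1$ because the input tables are counted. The plan ignores any spare relation added to its input, so Theorem 4 applies. ∎

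## C Proof of Theorem 5

**Theorem 5.** *For every existential positive classifier $\varphi$, there are a polynomial-time structural transformation $\Phi$ of size $O(m^{\operatorname{entw}(\varphi)}\log m)$ and a 0/1-GNN $\mathcal A$ such that $\mathcal A\circ\Phi$ captures $\varphi$.*

*Proof.* It suffices to treat one pattern $Q$, since we can unite the scaffolds and take the disjunction of the outputs. Put $w=\operatorname{entw}(Q)$ and $c=2^{2^k}$. A *candidate* is a map $s:W\to V(S)$ that sends edges of $Q$ to edges of the skeleton $S$. Every homomorphism $Q\to G$ is a candidate.

**Covering half of a set of candidates.** Let $\Omega$ be a nonempty set of candidates and $M$ a positive integer. A map $\tau:B\to V(S)$ is *popular* if at least $|\Omega|/M$ members of $\Omega$ restrict to it. Each $B$ has at most $M$ popular maps. A candidate $s$ is *covered* if there is a tree decomposition such that $s|_B$ is popular for each of its bags $B$.

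We claim that at least half of $\Omega$ is covered when $M\ge2c(2m)^w$. Suppose not. Group the uncovered candidates $s$ by the family $\{B:s|_B\text{ is not popular}\}$. Some group $\Omega'$ has at least $|\Omega|/(2c)$ members. Its family contains a bag of every tree decomposition.

Let $X$ be uniform on $\Omega'$. For $B$ in this family, each value of $X|_B$ has probability less than $2c/M\le(2m)^{-w}$. So $X|_B$ has entropy greater than $w\log(2m)$. On an edge or a node, $X$ takes at most $2m$ values and has entropy at most $\log(2m)$. This gives $\operatorname{entw}(Q)>w$, a contradiction.

**The scaffold.** Start with the set $\Omega$ of all candidates. While it is nonempty, choose the least $M$ that covers at least half of it, record all popular maps, and remove the covered candidates. There are at most $m^k$ candidates. The process therefore takes polynomial time, ends after $O(\log m)$ rounds, and records $O(m^w\log m)$ maps.

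Add a node for each recorded map and each of its restrictions. Give each node $\tau$ a type naming its domain $B$. Using a separate relation for each role, link it to:

- $\tau|_{B'}$ for each $B'\subsetneq B$;
- the input node $\tau(v)$ for each $v\in B$;
- the edge node $\tau(u)\tau(v)$ for each ordered edge $uv$ inside $B$.

Each node contributes a bounded number of links. The construction makes no arbitrary choices, so it is equivariant under $\tau\mapsto\pi\circ\tau$.

**The network.** We use the dynamic programme of Yannakakis (1981). Only finitely many tree decompositions have no bag contained in another, and every decomposition reduces to one of them by discarding bags. Root each of them at a bag that contains the root $v_0$ of $Q$.

For one such decomposition, call a scaffold node $\tau$ with domain a bag $B$ *good* if both conditions hold:

- $\tau$ satisfies all atoms of $Q$ inside $B$.
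- For each child bag $B'$, some good node with domain $B'$ has the same restriction to $B\cap B'$ as $\tau$.

Accept an input node $a$ if, for some decomposition, a good node for its root bag maps $v_0$ to $a$.

Good nodes that agree along a tree decomposition glue to a homomorphism, so every accepted node satisfies $Q$. Conversely, every homomorphism is covered in some round. Its restrictions to the bags of the covering decomposition are scaffold nodes, and they are all good.

An atom $p(u,v)$ holds under $\tau$ exactly when the edge node $\tau(u)\tau(v)$ has a $p$-neighbour. Acceptance is thus a fixed nesting of Boolean operations and tests of the form "at least $n$ of the $p$-neighbours satisfy $\psi$". A 0/1-GNN evaluates such a test by applying its activation to the neighbour sum minus $n-1$, and evaluates Boolean operations similarly (Barceló et al., 2020; Chen and Wang, 2023). ∎

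## D Proof of Theorem 6

We use the standard fact that if connected subsets of $W$ touch pairwise, then every tree decomposition has a bag meeting all of them. It follows from the Helly property of subtrees.

A *clique embedding* (Fan et al., 2023) is a list of nonempty, connected, pairwise touching sets $C_1,\dots,C_n$. Its *ratio* is $n/r$, where $r$ is the largest number of these sets met by one edge or node. Let $\operatorname{clemb}(Q)$ be the supremum of the ratios.

An *induced minor* is obtained by deleting nodes and contracting edges. Let $\Theta$ be the graph consisting of three paths $s\,a_i\,b_i\,t$, for $i=1,2,3$, that share only $s$ and $t$.

**Lemma 9.** *(a) $\operatorname{linw}(Q)\ge\operatorname{clemb}(Q)$. (b) $\operatorname{linw}(Q)\ge(\operatorname{tw}(Q)+1)/2$. (c) Taking an induced minor does not increase $\operatorname{linw}$. (d) $\operatorname{linw}(\Theta)\ge2$.*

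*Proof.* (a) For $y\in\mathbb F_2^n$, let the coordinate at $v$ be $(y_i)_{i:\,v\in C_i}$. Then $h(B)$ is the number of sets that $B$ meets, and some bag meets them all.

(b) Take $\Gamma=\mathbb F_2^W$, for which $h(B)=|B|$.

(c) Given a code for the minor, give every node the coordinate of the node it is contracted to, and give deleted nodes the coordinate zero. The denominator of the width does not increase. Every tree decomposition of $Q$ induces one of the minor with the same $h$-values.

(d) For $x,y,x',y'\in\mathbb F_2$, assign

$$s=(x,y),\quad (a_1,a_2,a_3)=(x,\,y,\,x+y),\qquad t=(x',y'),\quad (b_1,b_2,b_3)=(x',\,y',\,x'+y').$$

Every edge has dimension 2. The six sets $\{s,a_i,a_j\}$ and $\{t,b_i,b_j\}$ with $i\ne j$ are connected and touch pairwise. A bag meeting all of them contains $s$ or two of the $a_i$, and also contains $t$ or two of the $b_i$. It has dimension 4. ∎

We use the following combinatorial results of Bringmann and Gorbachev (2024, Sections 5 and 6 and Appendix D), who write $P(3,3,3)$ for $\Theta$.

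**Proposition 10** (Bringmann and Gorbachev). *Every connected graph $Q$ with at least two nodes satisfies one of the following.*

1. *$\operatorname{subw}(Q)=2-1/j$ for a positive integer $j$, and some induced minor of $Q$ has $\operatorname{clemb}\ge2-1/j$.*
2. *Some induced minor of $Q$ has $\operatorname{clemb}\ge2$.*
3. *$\Theta$ is an induced minor of $Q$.*

*The first case holds with $j=1$ for trees, $j=\lceil n/2\rceil$ for the $n$-cycle, and $j=t$ for $K_{2,t}$.*

*Proof of Theorem 6.* (1) If $\operatorname{linw}(Q)<2$, Lemma 9 excludes cases 2 and 3 of Proposition 10 for every component. In case 1 it gives $\operatorname{linw}\ge\operatorname{subw}$ for the component. An isolated node has all widths equal to 1. The linear width of $Q$ is at least the maximum over its components, by Lemma 9(c). Its submodular width is at most that maximum, by joining tree decompositions. So the widths agree.

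(2) Shearer's inequality, which holds for monotone submodular functions, gives $h(B)\le\frac{|B|}{2}\max_eh(e)$ whenever $Q[B]$ has a fractional perfect matching. This applies to cliques with at least two nodes. A chordal graph has a tree decomposition into cliques, so $\operatorname{subw}(Q)\le\omega/2$. Lemma 9(b) gives the matching lower bound.

(3) Put $n=\lceil3\log_2k\rceil$. With probability tending to 1, the minimum degree is at least $k/3$ and any two disjoint $n$-sets are joined by an edge. The connected $n$-sets then touch pairwise, so every tree decomposition has a bag meeting them all.

The components outside this bag have fewer than $n$ nodes each. They have fewer than $3n$ nodes in total, since otherwise they could be split into two non-touching groups of at least $n$ nodes. Hence $\operatorname{tw}(Q)+1>k-3n$.

Let $B$ be any set of $\operatorname{tw}(Q)+1$ nodes. For large $k$, the graph $Q[B]$ has minimum degree at least $2n$, and its independent sets have fewer than $2n$ nodes. So every independent set has at least as many neighbours as members. By Tutte's criterion, $Q[B]$ has a fractional perfect matching. Shearer's inequality and monotonicity give $\operatorname{subw}(Q)\le(\operatorname{tw}(Q)+1)/2$, which matches Lemma 9(b).

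The last assertion of the theorem follows from (1) and Theorems 4 and 5. ∎

*Proof of Corollary 6.1.* A pattern with a cycle has treewidth at least 2. Lemma 9(b) and Theorem 4 therefore give (a)⇒(b). A forest pattern can be written with two variables by alternating them along each tree, so (b)⇒(c). The implication (c)⇒(d) is the theorem of Chen and Wang. Finally, $F$ has linear size, so (d)⇒(a). ∎

*Proof of Corollary 6.2.* For the upper bound, use a scaffold as in Appendix C that contains all $O(m^k)$ partial assignments of the $k$ variables. Record equalities as types, and link to edge nodes wherever they exist. Atoms and Boolean operations are evaluated as before. To evaluate $\exists^{\ge c}y\,\psi$, pass to the restriction that omits $y$ and count its extensions that satisfy $\psi$.

For the lower bound, fix $t$ and take nodes $z_1,\dots,z_k$ with root $z_1$. For all $i<j$ and $s,s'\in\{1,\dots,t\}$, add a node $y_{(i,s),(j,s')}$ adjacent to $z_i$ and $z_j$. Give every node its own type, so that the pattern has no nontrivial endomorphism. The classifier can be written with $k$ variables, because each $y$-node can reuse a variable other than $z_i$ and $z_j$.

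Let $C_{i,s}$ consist of $z_i$ and the $y$-nodes that have $(i,s)$ as an index. These $kt$ sets are connected and intersect pairwise, and each edge meets $t+1$ of them. By Lemma 9(a) and Theorem 4, the price is at least $kt/(t+1)$. This tends to $k$ as $t\to\infty$. ∎
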